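# Limits of Bias Reduction in Multivariate Response Logistic Regression with Hidden Variables: The Minimax Rate under Pairwise Independence and Uncorrelated Factor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Ning (2025) estimate the coefficient matrix of a generalized linear model (GLM) with $M$ responses, $p$ covariates and hidden variables, up to an approximation bias of order $1/p$. Their analysis uses two conditions on dependence. The responses are pairwise independent given the observed and hidden variables, and the noise in the factor model for the covariates is uncorrelated with the hidden variables. We determine how far the bias can be reduced under these two conditions, for a fixed number of pervasive hidden variables, a bounded sub-Gaussian design and bounded linear predictors. For logistic responses, we construct two models that generate exactly the same distribution of the data, although their coefficient matrices differ per response by order
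$$r=\frac{\sqrt{p\wedge\log(e+M/p)}}{p+M}.$$
We also construct an estimator with error $O(\sqrt{p/n}+r)$, valid when $n\ge Cp^2$, $M\ge C$ and $p\ge C\log(e+M/p)$. In this range, $\sqrt{p/n}+r$ is the minimax rate for logistic responses, including the logarithmic factor. The upper bound also covers the stronger assumption stated by Lee and Ning, that the factor noise is independent of the hidden variables. The two indistinguishable models do not satisfy that assumption.

## 1 Introduction

Hidden variables that act on both the covariates and the responses bias a regression. In linear regression with many responses, first and second moments suffice to remove this bias under an orthogonality condition. In non-linear regression, the corresponding methods leave an approximation error that does not decrease with the sample size. It is natural to ask whether this error belongs to the method or to the problem.

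This paper studies the question in the setting of Lee and Ning (2025). Given covariates $X\in\mathbb R^p$ and hidden variables $Z\in\mathbb R^K$, each of the responses $Y_1,\dots,Y_M$ has density
$$\exp\{y\eta_m-b(\eta_m)\},\qquad \eta_m=\Theta_mX+B_mZ, \tag{1}$$
with respect to a fixed measure, and
$$X=AZ+W. \tag{2}$$
We observe $n$ i.i.d. copies of $(Y,X)$. The target is $\Theta\in\mathbb R^{M\times p}$, normalized by $P_B\Theta=0$, where $P_B$ projects onto the column space of $B$. Lee and Ning's procedure, G-HIVE, has approximation bias $O(1/p)$ per response. Their error bound for $P_B$ contains the bias terms $1/\sqrt p+p/\sqrt M$.

Their guarantees ask very little of the joint distribution. Conditional independence is assumed, and used, only for pairs of responses. The noise $W$ is assumed independent of $Z$, but the proofs use this only through $\mathbb E(ZW^T)=0$. We take pairwise conditional independence and $\mathbb E(ZW^T)=0$ as the definition of the model, together with the boundedness, tail and pervasiveness conditions of Section 4. Throughout, $K$ is fixed and
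$$r=r_{p,M}=\frac{\sqrt{p\wedge\log(e+M/p)}}{p+M}. \tag{3}$$

Our first result is that logistic regression is not identifiable in this class. Two models can have the same law of $(Y,X)$ while their coefficient matrices differ by order $r$ per response and their projections $P_B$ differ by order $\sqrt p\,r$. The surrogate parameter that G-HIVE uses for inference is not identifiable either.

Our second result is a matching estimator. If $n\ge Cp^2$, $M\ge C$ and $p\ge C\log(e+M/p)$, it estimates $\Theta$ at rate $\sqrt{p/n}+r$, which is minimax optimal for logistic responses. In this range of $(p,M)$, the errors that remain as $n\to\infty$ are as follows.

| Target | Bias term in Lee and Ning (2025) | Optimal order, $M\le p$ | Optimal order, $M\ge 2p$ |
|---|---|---|---|
| $\Theta$, per response | $1/p$ | $1/p$ | $\sqrt{\log(M/p)}/M$ |
| $P_B$ | $1/\sqrt p+p/\sqrt M$ | $1/\sqrt p$ | $\sqrt{p\log(M/p)}/M$ |

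The upper bounds apply in particular when $W$ is independent of $Z$. The lower bound of order $r$ uses a dependent, uncorrelated pair $(Z,W)$, and we do not claim it under independence. It shows that any further improvement must use assumptions that the analysis of G-HIVE does not use.

### 1.1 Related Literature

The closest work is Lee and Ning (2025), which extends the linear theory of Bing, Ning and Xu (2022) and gives no lower bounds. We use their inverse variance weighted residual and their decomposition of $Z$. Du, Wasserman and Roeder (2025) and Ouyang et al. (2026) prove upper bounds and asymptotic normality for likelihood methods in related generalized latent variable models. Factor models with uncorrelated rather than independent noise are standard; see Fan, Liao and Mincheva (2013).

An error of order $1/M$ is familiar as incidental parameter bias. When the joint conditional likelihood is specified, it can be corrected (Hahn and Newey, 2004), also to higher order (Bonhomme, Jochmans and Weidner, 2024). Our example shows that such a correction can be impossible when only the conditional laws of pairs are specified. Pairwise conditions of this kind appear in psychometrics as weak local independence (McDonald, 1981).

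Several ideas in our proofs have earlier sources. Moment matching is a standard route to lower bounds (Lepski, Nemirovski and Spokoiny, 1999). Benjamini, Gurel-Gurevich and Peled (2012) connect limited independence with moment problems, and Alon, Goldreich and Mansour (2003) repair low-order moments by mixing. The effect of a small latent error on a non-linear regression was expanded by Chesher (1991). Fitting loadings to off-diagonal covariances is due to Harman and Jones (1966). To our knowledge, the rate (3), the example and the matching upper bound are new.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a row vector $f$, let $\|f\|_\Sigma=\|f\Sigma^{1/2}\|$. The $m$th row of $H$ is $H_m$, and $\mathrm{off}(H)$ is $H$ with its diagonal set to zero. Let $\mathrm{dist}(H,H')=\min_O\|HO-H'\|_F$ over orthogonal matrices $O$. We write $P_B^\perp=I-P_B$, $\sigma(t)=1/(1+e^{-t})$, and $\delta_y$ for a point mass. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $b$ and the constant $C_0$ of Section 4.

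## 2 Informal Analysis of Parameter Identifiability

### 2.1 Model Setup and Background

Let $\Sigma=\mathbb E(XX^T)$, $\Sigma_Z=\mathbb E(ZZ^T)$, $V=(\Sigma_Z^{-1}+A^TA)^{-1}$ and $\Gamma=VA^T$. Then $\Gamma X$ is the best linear predictor of $Z$, and $Z-\Gamma X$ has covariance $V$. Put
$$F=\Theta+B\Gamma,\qquad \Lambda=B(pV)^{1/2},\qquad U=(pV)^{-1/2}(Z-\Gamma X).$$
With $P_A$ the projection onto the column space of $A$, we have
$$\eta=FX+\Lambda U,\quad \mathbb E(UX^T)=0,\quad \mathbb E(UU^T)=I/p,\quad \Theta=F-P_BFP_A. \tag{4}$$
G-HIVE approximates $F_m$ by the solution $F_m^*$ of
$$\mathbb E\left[\frac{Y_m-b'(F_m^*X)}{b''(F_m^*X)}X^T\right]=0, \tag{5}$$
and approximates $\Theta$ by $P_B^\perp F^*$.

### 2.2 Our Proposed Approach

This subsection is heuristic and is not used in the proofs. Take $K=1$. At the predictor $F_mX$, the weighted residual has conditional mean
$$\Lambda_mU+\tfrac12\kappa_m(\Lambda_mU)^2+\cdots,\qquad \kappa_m=(b'''/b'')(F_mX).$$
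In the covariance of two residuals, a conditional third moment $\mu_3$ of $U$ has the same leading effect as a change of order $p\mu_3$ in the loadings. By (4), this moves $\Theta$ by order $\sqrt p\,\mu_3$.

When $M\le p$, we expect $\mu_3$ to be undetermined on its natural scale $p^{-3/2}$, which gives $1/p$. When $M\gg p$, an average of residuals estimates $U$ to within $M^{-1/2}$. Under pairwise independence, however, only Chebyshev's inequality controls this average. It may jump by $L/\sqrt p$ with probability $p/(ML^2)$. The sub-Gaussian condition allows genuine values of $U$ of the same size and frequency, up to $L^2\asymp\log(M/p)$. Confusing the two changes $\mu_3$ by $L/(M\sqrt p)$, and hence $\Theta$ by $L/M$.

The lower bound makes this confusion exact. The estimator subtracts the non-linear part of the residual, but only while the estimated value of $U$ is of size at most about $L/\sqrt p$.

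## 3 Parameter Estimation

The tuning constants $C_1,C_2,C_3$ depend only on $K,b,C_0$ and are fixed in the proofs. Let
$$\mathcal L=\{H\in\mathbb R^{M\times K}:\ \max_m\|H_m\|\le C_1,\ H^TH\succeq (M/C_1)I\}.$$
Set $\tau=\{C_2\log(e+M/p)/p\}^{1/2}$ if $M>p$, and $\tau=0$ otherwise. Fix a smooth radial function $\varphi:\mathbb R^K\to[0,1]$ that equals 1 on the unit ball and 0 outside the ball of radius 2.

Suppose we have current estimates $\hat F$ and $\hat\Lambda\in\mathcal L$, and an observation $(Y,X)$. Let $\hat\eta_m$ be $\hat F_mX$ truncated to $[-C_1,C_1]$, and define
$$\hat\epsilon_m=\frac{Y_m-b'(\hat\eta_m)}{b''(\hat\eta_m)},\qquad k_m(t)=\frac{b'(\hat\eta_m+t)-b'(\hat\eta_m)}{b''(\hat\eta_m)}-t,\qquad h_m(u)=\varphi(u/\tau)k_m(\hat\Lambda_mu).$$
When $\tau=0$, take $h\equiv0$. With $\Omega=(\hat\Lambda^T\hat\Lambda)^{-1}\hat\Lambda^T$, let $\hat U$ solve $u+\Omega h(u)=\Omega\hat\epsilon$. The proof of Lemma 4 shows that the solution exists and is unique. The corrected residual is
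$$R=\hat\eta+\hat\epsilon-h(\hat U)-\hat FX. \tag{6}$$

**Algorithm 1.**

1. Form disjoint folds with $|D_0|=\lceil n/2\rceil$ and $|D_j|=2^{j-1}$ for $1\le j\le J=\lfloor\log_2(n/2)\rfloor$. Write $\mathbb E_j$ for the average over $D_j$.
2. Let $\hat\Sigma=\mathbb E_0XX^T$, and let $\hat P_A$ project onto its top $K$ eigenvectors. If $\hat\Sigma$ is singular, output zero matrices.
3. Let $\tilde b$ be the $C^2$ function that equals $b$ on $[-C_1,C_1]$ and is quadratic on either side. Let $\hat F^{(0)}_m$ minimize $\mathbb E_0\{\tilde b(fX)-Y_mfX\}$. Choose any $\hat\Lambda^{(0)}\in\mathcal L$.
4. For $j=1,\dots,J$, compute (6) on $D_j$ from $(\hat F^{(j-1)},\hat\Lambda^{(j-1)})$. Let $\hat F^{(j)}_m$ be the $\|\cdot\|_{\hat\Sigma}$-projection of $\hat F^{(j-1)}_m+\mathbb E_j(R_mX^T)\hat\Sigma^{-1}$ onto the ball $\{f:\|f-\hat F_m^{(0)}\|_{\hat\Sigma}\le C_3/\sqrt p\}$. Let
$$\hat\Lambda^{(j)}\in\arg\min_{H\in\mathcal L}\|\mathrm{off}(p\,\mathbb E_jRR^T-HH^T)\|_F.$$
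5. Let $\hat P_B$ project onto the column space of $\hat\Lambda^{(J)}$. Output $\hat\Theta=\hat F^{(J)}-\hat P_B\hat F^{(J)}\hat P_A$, with each row projected onto the Euclidean ball of radius $C_0$.

The minimization over $\mathcal L$ is non-convex. We use the estimator to determine the statistical limit and make no claim about its computational cost.

## 4 Statistical Guarantees

Fix $K$ and a constant $C_0$ that is sufficiently large in terms of $K$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

**Assumption 1** (Orthogonality). $P_B\Theta=0$.

**Assumption 2** (Tails). $Z$ and $W$ are centered, with sub-Gaussian norms at most $C_0$. Almost surely, $\max_j|X_j|$, $\|Z\|$ and $\max_m|\Theta_mX|$ are at most $C_0$.

**Assumption 3** (GLM). Given $(X,Z)$, each $Y_m$ follows (1), where $b$ is the cumulant function of a known non-degenerate exponential family and is finite on $\mathbb R$. Each pair of distinct responses is conditionally independent.

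**Assumption 4** (Factor model). Equation (2) holds with $\mathbb E(WW^T)=I$ and $\mathbb E(ZW^T)=0$. The eigenvalues of $A^TA/p$, $B^TB/M$ and $\Sigma_Z$ lie in $[1/C_0,C_0]$, and $\max_m\|B_m\|\le C_0$.

Let $\mathcal P_{\rm ind}\subset\mathcal P$ be the subclass in which $W$ and $Z$ are independent. This is the model of Lee and Ning, in the sense explained in Appendix A.

We first state the non-identifiability result.

**Theorem 1.** *Suppose the responses are logistic, $p\ge K$ and $M\ge2K$. There are two models in $\mathcal P$, with parameters $(\Theta^\pm,B^\pm)$ and the same $A$ and $\Sigma_Z$, under which $(Y,X)$ has the same distribution and*
$$\frac{\|\Theta^+-\Theta^-\|_F}{\sqrt M}\ge cr,\qquad \|P_{B^+}-P_{B^-}\|_F\ge c\sqrt p\,r.$$
*The two models share the same $F^*$. Moreover, for some index $m$ and unit vector $v$,*
$$|e_m^T(\Theta^+-\Theta^-)v|\ge cr,\qquad |e_m^T(P_{B^+}^\perp-P_{B^-}^\perp)F^*v|\ge cr. \tag{7}$$

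The next theorem gives the matching upper bound. It holds for every family in Assumption 3.

**Theorem 2.** *There is a constant $C$ such that, if*
$$n\ge Cp^2,\qquad M\ge C,\qquad p\ge C\log(e+M/p), \tag{8}$$
*then Algorithm 1 satisfies, uniformly over $\mathcal P$,*
$$\mathbb E\frac{\|\hat\Theta-\Theta\|_F}{\sqrt M}\lesssim\sqrt{\frac pn}+r,\qquad \mathbb E\|\hat P_B-P_B\|_F\lesssim\frac p{\sqrt n}+\sqrt p\,r.$$

Together with a standard parametric lower bound, these results determine the minimax rate.

**Theorem 3.** *For logistic responses, under (8),*
$$\inf_{\tilde\Theta}\sup_{\mathcal P}\ \mathbb E\frac{\|\tilde\Theta-\Theta\|_F}{\sqrt M}\asymp\sqrt{\frac pn}+\frac{\sqrt{\log(e+M/p)}}{p+M}.$$
*If also $r\ge\sqrt{p/n}$, the minimax Frobenius risk for $P_B$ over $\mathcal P$ is of order $\sqrt p\,r$. If instead $r\le\sqrt{p/n}$, the minimax risk for $\Theta$ over $\mathcal P_{\rm ind}$ is of order $\sqrt{p/n}$.*

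**Remark 1.** Under the additional condition $\|\Theta\|=O(1)$, the error bound in Remark 2 of Lee and Ning contains the terms $1/p+\sqrt{p/M}+\sqrt{p\log(p\vee M)/n}$. Under (8), Theorem 2 replaces the first two by $r$ and removes the logarithm from the third. It needs neither $\|\Theta\|=O(1)$ nor $M\gg p$.

**Remark 2.** Consider logistic responses and an interval that covers $e_m^T\Theta v$ with probability at least $1-\alpha$ throughout $\mathcal P$. Under the common law in Theorem 1, it contains both parameter values with probability at least $1-2\alpha$. Its length is then at least $cr$, whatever $n$ is. Intervals of length $O(n^{-1/2})$ for all such functionals therefore require $\sqrt n\,r=O(1)$. By (7), the same holds for the surrogate target $e_m^TP_B^\perp F^*v$. This does not contradict Theorem 5 of Lee and Ning, whose error term $\delta_2$ is at least of order $\sqrt n/p$ in our example.

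Finally, the gain over the $1/p$ approximation bias when $M\gg p$ cannot come from a sharper analysis of $P_B^\perp F^*$.

**Proposition 1.** *Suppose the responses are logistic, $K=1$, $p\ge C$, and $M$ is a multiple of 3. There is a model in $\mathcal P_{\rm ind}$, with mutually conditionally independent responses, for which $\|P_B^\perp F^*-\Theta\|_F/\sqrt M\ge c/p$.*

## 5 Discussion

Over $\mathcal P$ and under (8), the irreducible error in logistic regression is governed by the larger of $p$ and $M$. Up to the logarithmic factor, additional covariates and additional responses reduce it equally well.

Several questions remain open here. We have not determined the minimax rate over $\mathcal P_{\rm ind}$ when $r\gg\sqrt{p/n}$, or the rate under independence of triples of responses. Theorem 1 concerns binary responses, and families with larger support carry more information in their pairwise laws. We also do not claim that the term $p/\sqrt n$ in the bound for $\hat P_B$ is sharp.

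## References

Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bing, X., Ning, Y. and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. *Ann. Statist.* 50.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chesher, A. (1991). The effect of measurement error. *Biometrika* 78.

Du, J.-H., Wasserman, L. and Roeder, K. (2025). Simultaneous inference for generalized linear models with unmeasured confounders. *J. Amer. Statist. Assoc.*

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75.

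Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Harman, H. and Jones, W. (1966). Factor analysis by minimizing residuals (minres). *Psychometrika* 31.

Lee, I. and Ning, Y. (2025). G-HIVE: Parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

McDonald, R. (1981). The dimensionality of tests and items. *Br. J. Math. Stat. Psychol.* 34.

Ouyang, J., Cui, C., Chen, Y., Tan, K. M. and Xu, G. (2026). Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

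Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, Y., Wang, T. and Samworth, R. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

# Appendix

## A Remark on the Assumptions

Lee and Ning require $b''$ to be bounded below and $b'$ to be bounded. These cannot both hold on all of $\mathbb R$. We read them as conditions on a bounded range of linear predictors, which Assumption 2 makes explicit. In their model $AZ=\mathbb E(X\mid Z)$, so bounded covariates imply that $Z$ is bounded. Pervasiveness and bounded rows also force $K$ to be bounded, since $KM/C_0\le\mathrm{tr}(B^TB)\le MC_0^2$.

## B Collection of Proofs

Auxiliary symbols are local to each subsection. Facts (F1)–(F6) are stated in Appendix C.

### B.1 Proof of Theorem 1

We first match the moments of order at most two. We then use the freedom left by pairwise independence to match the whole distribution. Constants are absolute until the last step.

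**Lemma 1.** *Let $M$ be even and $\pi\in[0.01,0.99]^M$. Let $c_{mm'}=c_{m'm}$ satisfy $|c_{mm'}|\le10^{-4}/M$ for $m\ne m'$. Then some distribution on $\{0,1\}^M$ has means $\pi_m$ and covariances $c_{mm'}$.*

*Proof.* Draw a uniformly random perfect matching of the coordinates. Given the matching, draw its pairs independently, giving the pair $\{m,m'\}$ means $\pi_m,\pi_{m'}$ and covariance $(M-1)c_{mm'}$. This is possible because all four cell probabilities of the product law are at least $10^{-4}$. Any given pair is matched with probability $1/(M-1)$. ∎

For small $\varepsilon>0$ and a finitely supported law $\nu$, define
$$\rho=\sqrt{1-\varepsilon^2},\qquad \ell(t)=2\,\mathrm{artanh}(\varepsilon t),\qquad \chi(\nu)=\frac\rho\varepsilon\,\mathrm{sd}_\nu(\ell)-\mathbb E_\nu\ell.$$
Note that $\sigma(\ell(t))=(1+\varepsilon t)/2$. Let $\nu_0$ put masses $1/8,3/4,1/8$ on $\mathcal J=\{-2,0,2\}$.

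**Lemma 2.** *There is $c_0>0$ with the following property. Let $L\ge3$, $0<\varepsilon\le c_0/L$ and $0<\lambda\le c_0/L^2$. Then there are laws $\nu_+$ on $\mathcal J\cup\{L\}$ and $\nu_-$ on $\mathcal J\cup\{-L\}$, each with mean 0 and variance 1, and numbers $\beta_\pm\in[1/2,2]$, such that with*
$$\chi_\pm=\chi(\nu_\pm),\qquad \gamma_\pm=\chi_\pm(\beta_\pm+\beta_\pm^{-1}),\qquad \pi^\pm(t)=\big(\sigma(\ell(t)),\ \sigma(\gamma_\pm+\beta_\pm\ell(t))\big),$$
*the following hold.*

*(a) $\int q(\pi^+)\,d\nu_+=\int q(\pi^-)\,d\nu_-$ for every polynomial $q$ on $\mathbb R^2$ of degree at most two.*

*(b) Both $|\beta_+-\beta_-|$ and $|\chi_+/\beta_+-\chi_-/\beta_-|$ are of order $\varepsilon\lambda L$. Both $\chi_\pm$ and $\mathrm{sd}_{\nu_\pm}(\ell)/\varepsilon$ lie in $[1,3]$.*

*(c) $\nu_\pm(\pm L)\le2\lambda/L^2$. For $j\in\mathcal J$, we have $|\nu_\pm(j)-\nu_0(j)|\le2\lambda$ and $\|\pi^+(j)-\pi^-(j)\|\lesssim\varepsilon\lambda$.*

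*(d) For $|t|\le L$, we have $\pi^\pm(t)\in[0.4,0.6]\times[0.98,0.985]$ and $\|\pi^\pm(t)-\pi^+(0)\|\lesssim\varepsilon(1+|t|)$.*

The definition of $\gamma_\pm$ is what will enforce $P_B\Theta=0$ in both models.

*Proof.* Let $l_j$, $j\in\mathcal J$, be the Lagrange polynomials of $\mathcal J$, and put $N_x=\delta_x-\sum_jl_j(x)\delta_j$. This signed measure annihilates polynomials of degree at most two. Its third and fourth moments are $x(x^2-4)$ and $x^2(x^2-4)$. Set $s=\lambda(L^2-4)/L$, so that $s\asymp\lambda L$ and $sL\le c_0$.

For a small constant $u_0\le1$ and
$$(u,d,\omega)\in[-u_0,u_0]\times[\tfrac12,2]\times[-\tfrac12,\tfrac12],$$
define
$$\nu_\pm=\nu_0+\lambda L^{-2}(1\pm\omega)N_{\pm L},\qquad \beta_\pm=\exp(u\pm\varepsilon sd).$$
Since $|l_j(\pm L)|\le L^2$, these are probability measures with mean 0 and variance 1, and they satisfy the mass bounds in (c). The measure $\nu_\pm-\nu_0$ has third moment $\pm s(1\pm\omega)$ and fourth moment $sL(1\pm\omega)$. Also,
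$$\int|t|^k\,d|\nu_\pm-\nu_0|\lesssim sL^{k-3},\qquad k=3,4,5. \tag{9}$$

Write $\Delta$ for the value at $+$ minus the value at $-$. All estimates below are uniform over the box. We have $\ell=2\varepsilon t+O(\varepsilon^3|t|^3)$ and $\ell^2=4\varepsilon^2t^2+O(\varepsilon^4t^4)$. Hence (9) gives
$$\mathrm{sd}_{\nu_\pm}(\ell)/\varepsilon=2+O(\varepsilon^2),\qquad \chi(\nu_0)=2+O(\varepsilon^2),\qquad \chi_\pm=\chi(\nu_0)+O(\varepsilon^2sL).$$
Since $\gamma_\pm=2\chi_\pm\cosh(u\pm\varepsilon sd)$, it follows that $\gamma_\pm=4+O(|u|+\varepsilon)$ and
$$\Delta\beta=\varepsilon s\{2d+O(|u|+\varepsilon)\},\qquad \Delta\gamma=\varepsilon s\{8d\sinh u+O(\varepsilon L)\}. \tag{10}$$
These estimates prove (b) and (d) for small $u_0$ and $c_0$, because $\sigma(4)=0.982\ldots$.

By Taylor's theorem, the second coordinate of $\pi^\pm$ can be written as
$$\pi_2^\pm(t)=\sigma(\gamma_\pm)+2\beta_\pm\sigma'(\gamma_\pm)\varepsilon t+\varepsilon^2H_\pm(t),\qquad H_\pm(t)=t^2g(\varepsilon t;\beta_\pm,\gamma_\pm), \tag{11}$$
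where $g$ is smooth and $g(0;\beta,\gamma)=2\beta^2\sigma''(\gamma)$. For either sign, let
$$I_1=\int H\,d\nu,\qquad I_2=\int tH\,d\nu,\qquad I_3=\int H^2\,d\nu,$$
$$\Phi_1=\sigma(\gamma)+\varepsilon^2I_1,\qquad \Phi_2=2\beta\sigma'(\gamma)+\varepsilon I_2,\qquad \Phi_3=I_3-I_1^2-I_2^2.$$
Since $1$ and $t$ are orthonormal under $\nu_\pm$,
$$\int\pi_2\,d\nu=\Phi_1,\qquad \int t\pi_2\,d\nu=\varepsilon\Phi_2,\qquad \int\pi_2^2\,d\nu=\Phi_1^2+\varepsilon^2\Phi_2^2+\varepsilon^4\Phi_3.$$
The first coordinate of $\pi^\pm$ is $(1+\varepsilon t)/2$. Thus (a) holds as soon as $\Delta\Phi_1=\Delta\Phi_2=\Delta\Phi_3=0$.

Put $\kappa=g(0;\beta_+,\gamma_+)=2\sigma''(4)+O(|u|+\varepsilon)$, and split each $I_k$ into integrals against $\nu_0$ and $\nu_\pm-\nu_0$. By (10), the integrals against $\nu_0$ differ between the two signs by $O(\varepsilon s)$. By symmetry of $\nu_0$, $\int tH_\pm\,d\nu_0=O(\varepsilon)$. In the integrals against $\nu_\pm-\nu_0$, replace $g(\varepsilon t;\cdot)$ by $g(0;\cdot)$ and bound the error using (9). This yields $I_1^\pm=O(1)$ and
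$$\Delta I_1=O(\varepsilon s),\qquad \Delta I_2=2\kappa s+O(\varepsilon sL),$$
$$I_2^++I_2^-=2\kappa s\omega+O(\varepsilon),\qquad \Delta I_3=2\kappa^2sL\omega+O(\varepsilon sL^2).$$
Now use (10) and $\sigma''(4)=-\tanh(2)\,\sigma'(4)$. For some $\gamma_*$ between $\gamma_-$ and $\gamma_+$,
$$\begin{aligned}
\Delta\Phi_1&=\varepsilon s\{8\sigma'(\gamma_*)\,d\sinh u+O(\varepsilon L)\},\\
\Delta\Phi_2&=4\sigma'(4)\,\varepsilon s\{d-\tanh2+O(|u|+\varepsilon L)\},\\
\Delta\Phi_3&=sL\{2\kappa^2(1-2s/L)\,\omega+O(\varepsilon L)\}.
\end{aligned}$$
Choose first $u_0$ and then $c_0$ small. As $1/2<\tanh2<1$, these three continuous functions are negative on the lower face and positive on the upper face of $u$, $d$ and $\omega$, respectively. By (F1) they have a common zero, which proves (a).

At this zero, $\Delta\sigma(\gamma)=-\varepsilon^2\Delta I_1=O(\varepsilon^3s)$. Then (10) and (11) give $|\Delta\pi_2(j)|\lesssim\varepsilon^2s\lesssim\varepsilon\lambda$ for $j\in\mathcal J$, which completes (c). ∎

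*Proof of Theorem 1.* Suppose first that $K=1$ and $M$ is even. For a large constant $a$ and a small constant $c_1$, take
$$\varepsilon=(1+a^2p)^{-1/2},\qquad L=3\sqrt{p\wedge\log(e+M/p)},\qquad \lambda=\frac{c_1p}{p+M}.$$
Then $\varepsilon L\le3/a$ and $\lambda L^2\le9c_1$, so Lemma 2 applies. We also have $\lambda\varepsilon^2\le c_1/M$.

**Step 1: conditional laws of the responses.** Divide the responses into two equal groups. For $y\in[0,1]^2$, let $\Pi_y$ be the product Bernoulli law with mean $y_g$ in group $g$. For a finitely supported signed measure $\mu$, let $\Pi(\mu)=\int\Pi_y\,d\mu(y)$. The integrals of $1$, $Y_m$ and $Y_mY_{m'}$ under $\Pi(\mu)$ depend only on the moments of $\mu$ of degree at most two.

Let $y_1,\dots,y_6$ be the points $\pi^+(0)-\varepsilon(i,i')$, for integers $i,i'\ge0$ with $i+i'\le2$. Quadratic interpolation at these points is unique. Let $q_1,\dots,q_6$ be its Lagrange basis. By scaling, with $w=1+\|y-\pi^+(0)\|/\varepsilon$,
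$$|q_l(y)|\lesssim w^2,\qquad \|\nabla q_l(y)\|\lesssim w/\varepsilon. \tag{12}$$
The measure $\mathcal I\mu=\sum_l(\int q_l\,d\mu)\,\delta_{y_l}$ has the same moments of degree at most two as $\mu$.

Write $\alpha_t^\pm=\nu_\pm(t)\,\delta_{\pi^\pm(t)}$. Each model will reproduce the far atom of the other model as noise. To this end, set $E_0^+=\alpha^-_{-L}$ and $E_0^-=\alpha^+_L$, and let $E_j^+=E_j^-=0$ for $j=\pm2$. For $j\in\mathcal J$, define
$$D_j=\mathcal I(\alpha_j^+-E_j^+-\alpha_j^-+E_j^-).$$
Lemma 2(a) gives $\sum_jD_j=0$. By (12) and Lemma 2(c,d), each $D_j$ has total variation $O(\lambda)$. In particular, a far atom has mass $O(\lambda/L^2)$, and $|q_l|\lesssim L^2$ there.

Let $D_j=D_j^+-D_j^-$ be the Jordan decomposition, and put $Q_j^\pm=E_j^\pm+D_j^\pm\ge0$. The signed measures $\alpha_j^+-Q_j^+$ and $\alpha_j^--Q_j^-$ have the same moments of degree at most two. Moreover,
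$$Q_j^+(\mathbb R^2)\lesssim\lambda,\qquad \int\|y-\pi^+(j)\|^2\,dQ_j^+\lesssim\lambda\varepsilon^2.$$
For small $c_1$, the measure $\alpha_j^+-Q_j^+$ therefore has mass at least $1/10$. After normalization, its mean is $\pi^+(j)+O(\lambda\varepsilon)$ and its centered second moments are $O(\lambda\varepsilon^2)=O(c_1/M)$.

By Lemma 1, there is a nonnegative measure $G_j$ on $\{0,1\}^M$ that gives $1$, $Y_m$ and $Y_mY_{m'}$ the same integrals as $\Pi(\alpha_j^+-Q_j^+)$. These are also the integrals under $\Pi(\alpha_j^--Q_j^-)$. Define
$$\mathsf P_j^\pm=\frac{G_j+\Pi(Q_j^\pm)}{\nu_\pm(j)}\quad(j\in\mathcal J),\qquad \mathsf P^\pm_{\pm L}=\Pi_{\pi^\pm(\pm L)}.$$
Each $\mathsf P_t^\pm$ is nonnegative and has the same mass, means and pairwise moments as $\Pi_{\pi^\pm(t)}$. It is therefore a probability law with pairwise independent coordinates. Finally,
$$\sum_t\nu_\pm(t)\,\mathsf P_t^\pm=\sum_jG_j+\Pi\Big(\alpha_L^++\alpha_{-L}^-+\sum_jD_j^\pm\Big). \tag{13}$$
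Since $\sum_jD_j=0$, the right side is the same for both signs.

**Step 2: the two models.** Fix a sign and drop it from the notation. Let $v=\mathbf 1_p/\sqrt p$ and $A=a\mathbf 1_p=(\rho/\varepsilon)v$. Draw independently a uniform sign $S$, a uniform vector $\xi\in\{-1,1\}^p$, and $t\sim\nu$. Let $T=\{\ell(t)-\mathbb E_\nu\ell\}/\mathrm{sd}_\nu(\ell)$, and set
$$Z=S(\rho+\varepsilon T),\qquad W=S(\varepsilon-\rho T)v+(I-vv^T)\xi.$$
These are centered, with $\mathbb EZ^2=1$, $\mathbb E(WW^T)=I$ and $\mathbb E(ZW)=0$. The covariate vector
$$X=AZ+W=\varepsilon^{-1}Sv+(I-vv^T)\xi$$
does not involve $t$.

With $\varsigma=\mathrm{sd}_\nu(\ell)/\varepsilon$, define
$$(\Theta_m,B_m)=\begin{cases}(-\chi\varepsilon v^T,\ \varsigma)&\text{in group 1},\\ (\chi\beta^{-1}\varepsilon v^T,\ \beta\varsigma)&\text{in group 2}.\end{cases}$$
Then $B^T\Theta=0$. Since $\varepsilon v^TX=S$ and $\varsigma Z=S\{\chi+\ell(t)\}$, the linear predictors in the two groups are $S\ell(t)$ and $S\{\gamma+\beta\ell(t)\}$.

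Given $(S,t,\xi)$, draw $Y\sim\mathsf P_t$ if $S=1$, and $\mathbf 1_M-Y\sim\mathsf P_t$ if $S=-1$. The pair $(X,Z)$ determines $(S,t)$, and $\sigma(-x)=1-\sigma(x)$, so Assumption 3 holds. Assumption 4 follows from Lemma 2(b).

For Assumption 2, note that $|X_j|\le a+3$, $|\Theta_mX|\le6$ and $|T|\lesssim1+|t|$. In particular, $|Z|\lesssim1+\varepsilon L$. Also,
$$\mathbb Ee^{t^2/9}\le2+2\lambda L^{-2}(e+M/p)\lesssim1,$$
so $W$ has bounded sub-Gaussian norm. Both models belong to $\mathcal P$, and by (13) they give $(Y,X)$ the same law.

**Step 3: separation.** By Lemma 2(b), every $m$ in group 2 satisfies
$$|(\Theta_m^+-\Theta_m^-)v|\asymp\varepsilon^2\lambda L\asymp r.$$
The angle between $B^+$ and $B^-$ is of order $|\beta_+-\beta_-|\asymp\sqrt p\,r$.

In group $g$ we have $\mathbb E(Y_m\mid X)=\sigma(f_gS)$, where $f_1=0$ and $f_2=\sigma^{-1}(\Phi_1)\in[3,5]$. Thus $F_m^*=f_g\varepsilon v^T$ solves (5). The solution is unique by the concavity shown in Section B.4. For $m$ in group 2,
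$$e_m^TP_B^\perp F^*v=\frac{\varepsilon f_2}{1+\beta^2},$$
which differs between the two models by order $r$.

**Step 4: general $M$ and $K$.** For odd $M$, append an independent fair coin with zero coefficients. For general $K$, divide the covariates and the responses into $K$ blocks of nearly equal size, and use an independent copy of the construction in each block. Then $A$, $B$, $\Theta$ and $F^*$ are block diagonal, and all bounds change by factors that depend only on $K$. ∎

### B.2 Proof of Theorem 2

Write $\tilde X=\Sigma^{-1/2}X$ and $\theta=p^{-1/2}+\tau$. By taking $C$ large in (8), we may make $\theta$ smaller than any given constant. The first lemma essentially restates Lemma 1 of Lee and Ning.

**Lemma 3.** *We have $\|U\|_{\psi_2}\lesssim p^{-1/2}$ and $\|\tilde X\|_{\psi_2}\lesssim1$. Almost surely, $\|U\|\lesssim1$ and $\|\tilde X\|\le C_0\sqrt p$. For a suitable $C_1$, $\max_m|F_mX|\le C_1$ almost surely and $\Lambda\in\mathcal L$.*

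*Proof.* The eigenvalues of $V$ are of order $1/p$, so $\|\Gamma\|\lesssim p^{-1/2}$ and $\|\Gamma X\|\lesssim1$. We have $Z-\Gamma X=V\Sigma_Z^{-1}Z-VA^TW$. Also, $\Sigma=A\Sigma_ZA^T+I$ gives $\|\Sigma^{-1/2}\|\le1$ and $\|\Sigma^{-1/2}A\|\lesssim1$. The claims follow from the triangle inequality and Assumptions 2 and 4. ∎

**Lemma 4.** *Assume (8). Let $\hat F$ and $\hat\Lambda\in\mathcal L$ be non-random, with $\max_m\|\hat F_m-F_m\|_\Sigma\lesssim p^{-1/2}$. Put*
$$x=M^{-1/2}\|(\hat F-F)\Sigma^{1/2}\|_F,\qquad y=(pM)^{-1/2}\,\mathrm{dist}(\hat\Lambda,\Lambda).$$
*Then the residual (6) is well defined, $\max_m\mathbb ER_m^4\lesssim1$, and*
$$M^{-1/2}\big\|\mathbb E(R\tilde X^T)-(F-\hat F)\Sigma^{1/2}\big\|_F\lesssim\theta(x+y)+r, \tag{14}$$
$$\frac{\sqrt p}M\big\|\mathrm{off}\{\mathbb E(RR^T)-\Lambda\Lambda^T/p\}\big\|_F\lesssim x+\theta y+r. \tag{15}$$

*Proof.* Since $\varphi$ is radial, $R$ is unchanged when $\hat\Lambda$ is replaced by $\hat\Lambda O$ for orthogonal $O$. We may thus assume $\mathrm{dist}(\hat\Lambda,\Lambda)=\|\hat\Lambda-\Lambda\|_F$. Note that $x+y\lesssim p^{-1/2}$.

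On bounded intervals, $|k_m(t)|\lesssim t^2$, $|k_m'(t)|\lesssim|t|$ and $|k_m''(t)|\lesssim1$. Hence, on all of $\mathbb R^K$,
$$|h_m|\lesssim\tau^2,\qquad \|\nabla h_m\|\lesssim\tau,\qquad \|\nabla^2h_m\|\lesssim1.$$
The columns of $\Omega$ have norm $O(1/M)$, so $\Omega h$ is Lipschitz with constant at most $1/2$. Therefore $G(u)=u+\Omega h(u)$ is a bijection whose inverse has bounded first and second derivatives. This defines $\hat U$. The functions $\psi_m=h_m\circ G^{-1}$ satisfy
$$\|\nabla\psi_m\|\lesssim\tau,\qquad \|\nabla^2\psi_m\|\lesssim1. \tag{16}$$
The fourth moment bound follows from Lemma 3 and from the boundedness of $\eta$, $\hat\eta$ and $h$ in each coordinate.

Define
$$\epsilon_m=\frac{Y_m-b'(\eta_m)}{b''(\hat\eta_m)},\qquad w_m=\eta_m-\hat\eta_m-\hat\Lambda_mU,\qquad d_m=k_m(\hat\Lambda_mU+w_m)-h_m(U).$$
Then $\hat\epsilon=\epsilon+\hat\Lambda U+w+h(U)+d$, so
$$\Omega\hat\epsilon=G(U)+\Omega(w+d)+\Omega\epsilon,\qquad R=(F-\hat F)X+\Lambda U+\epsilon+d-\{h(\hat U)-h(U)\}. \tag{17}$$

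Let $a_m=\|\hat F_m-F_m\|_\Sigma+p^{-1/2}\|\hat\Lambda_m-\Lambda_m\|$, so that $a_m\lesssim p^{-1/2}$. Truncation can only bring $\hat F_mX$ closer to $F_mX$, and hence $\|w_m\|_{L^4}\lesssim a_m$. Furthermore,
$$|d_m|\lesssim(\|U\|+|w_m|)\,|w_m|+\|U\|^2\,\mathbf 1\{\|U\|>\tau\}.$$
By Lemma 3, the last term has $L^2$ norm $O(p^{-1}e^{-cp\tau^2})$. Choose $C_2\ge1/c$. This norm is then $O(1/(p+M))$, both when $M>p$ and when $M\le p$. It follows that
$$\|d_m\|_{L^2}\lesssim\frac{a_m}{\sqrt p}+\frac1{p+M},\qquad \|\Omega(w+d)\|_{L^2}\lesssim x+y+\frac1{p+M}. \tag{18}$$

Given $(X,Z)$, the $\epsilon_m$ are centered and uncorrelated, with bounded variances. Thus $\Omega\epsilon$ has conditional mean zero and conditional second moment $O(1/M)$. Write
$$h_m(\hat U)-h_m(U)=\psi_m(\Omega\hat\epsilon)-\psi_m(G(U)),$$
and expand $\psi_m$ around $G(U)+\Omega(w+d)$. By (16), this difference has conditional mean $O(\tau\|\Omega(w+d)\|+1/M)$ and conditional variance $O(\tau^2/M)$. It vanishes when $M\le p$.

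Combining this with (17) and (18) gives
$$R=\Lambda U+(F-\hat F)X+\mu+\epsilon+\zeta,$$
where $\mu$ is a function of $(X,Z)$, $\mathbb E(\zeta\mid X,Z)=0$, and
$$\bar\mu:=\big(M^{-1}\mathbb E\|\mu\|^2\big)^{1/2}\lesssim\theta(x+y)+\frac1{p+M},\qquad \mathbb E\|\zeta\|^2\lesssim\tau^2.$$
The coordinates of $\tilde X$ are orthonormal and orthogonal to $U$. So the left side of (14) equals $M^{-1/2}\|\mathbb E(\mu\tilde X^T)\|_F$, which is at most $\bar\mu$.

For (15), put $g=(F-\hat F)X+\mu$. By (4),
$$\mathbb E(RR^T)-\Lambda\Lambda^T/p=\Lambda\mathbb E(U\mu^T)+\mathbb E(\mu U^T)\Lambda^T+\mathbb E(gg^T)+\mathbb E\{(\epsilon+\zeta)(\epsilon+\zeta)^T\}.$$
By the Cauchy–Schwarz inequality, the first three terms have Frobenius norm $O\{M(\bar\mu/\sqrt p+x^2+\bar\mu^2)\}$, and $\|\mathbb E(\zeta\zeta^T)\|_F\lesssim\tau^2$. The matrix $\mathbb E(\epsilon\epsilon^T)$ is diagonal.

The remaining cross term determines the rate. Because the $\epsilon_m$ are orthogonal with bounded variances, Bessel's inequality gives
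$$\|\mathbb E(\epsilon\zeta^T)\|_F^2=\sum_{m'}\sum_m\{\mathbb E(\epsilon_m\zeta_{m'})\}^2\lesssim\sum_{m'}\mathbb E\zeta_{m'}^2\lesssim\tau^2.$$
Since $x,\bar\mu\lesssim p^{-1/2}$, the left side of (15) is $O(x+\bar\mu+\sqrt p\,\tau/M)$. Under (8), $\sqrt p\,\tau/M\lesssim r$. ∎

*Proof of Theorem 2.* **Step 1: the initial estimator.** Let $\mathcal E$ be the event that $\hat\Sigma$ is invertible and
$$\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|\le\tfrac1{16},\qquad \max_m\|\hat F_m^{(0)}-F_m\|_{\hat\Sigma}\le C_3/\sqrt p.$$
By (F2), the condition on $\hat\Sigma$ fails with probability at most $2e^{-cn}$. When it holds, the strong convexity of $\tilde b$ gives
$$\|\hat F_m^{(0)}-F_m\|_{\hat\Sigma}\lesssim\|\mathbb E_0s_m\|,\qquad s_m=\{Y_m-b'(F_mX)\}\tilde X.$$
Here $\|\mathbb Es_m\|\le\|b'(\eta_m)-b'(F_mX)\|_{L^2}\lesssim p^{-1/2}$.

Since $b$ is finite everywhere and $\eta_m$ is bounded, $Y_m$ is conditionally sub-exponential with bounded norm. For a unit vector $u$ and $k\ge2$, Lemma 3 therefore gives $\mathbb E|u^Ts_m|^k\le k!\,C(C\sqrt p)^{k-2}$. Apply (F3), with a union bound over $m$ and over a $1/2$-net of the sphere, to obtain
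$$\mathbb P\Big\{\max_m\|(\mathbb E_0-\mathbb E)s_m\|>2/\sqrt p\Big\}\le2M5^pe^{-cn/p}.$$
Under (8), $\log M\le2p$ and $n/p\ge Cp$. Hence, for a suitable $C_3$,
$$\mathbb P(\mathcal E^c)\lesssim e^{-c'n/p}\lesssim\sqrt{p/n}.$$
Both losses in the theorem are bounded, so it remains to work on $\mathcal E$.

**Step 2: the iteration.** Condition on $D_0$ and assume $\mathcal E$. Each $F_m$ lies in the ball used in Algorithm 1. The projection onto this ball does not increase the error, and every iterate satisfies the hypothesis of Lemma 4. Let $x_j$ and $y_j$ be the conditional $L^2$ norms of
$$M^{-1/2}\|(\hat F^{(j)}-F)\hat\Sigma^{1/2}\|_F\qquad\text{and}\qquad(pM)^{-1/2}\,\mathrm{dist}(\hat\Lambda^{(j)},\Lambda).$$
Put $t_j=\sqrt{p/|D_j|}+r$.

Write $\hat F=\hat F^{(j-1)}$. Before projection, the new error multiplied by $\hat\Sigma^{1/2}$ equals
$$(\hat F-F)\hat\Sigma^{1/2}\big(I-\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}\big)+\big\{\mathbb E_j(R\tilde X^T)-(F-\hat F)\Sigma^{1/2}\big\}\Sigma^{1/2}\hat\Sigma^{-1/2}.$$
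The fold $D_j$ is independent of the earlier folds, and $\mathbb E(R_m^2\|\tilde X\|^2)\lesssim p$. Thus (14) gives
$$x_j\le\tfrac1{16}x_{j-1}+C'\{\theta(x_{j-1}+y_{j-1})+t_j\}. \tag{19}$$

For $H\in\mathcal L$, (F4) gives $\|HH^T-\Lambda\Lambda^T\|_F\gtrsim\sqrt M\,\mathrm{dist}(H,\Lambda)$. The diagonal of this matrix has Euclidean norm at most $2C_1\,\mathrm{dist}(H,\Lambda)$. For $M\ge C$, the lower bound therefore also holds for the off-diagonal part. By the definition of $\hat\Lambda^{(j)}$ and the triangle inequality,
$$\sqrt M\,\mathrm{dist}(\hat\Lambda^{(j)},\Lambda)\lesssim\|\mathrm{off}(p\,\mathbb E_jRR^T-\Lambda\Lambda^T)\|_F.$$
Given the earlier folds, each entry of $\mathbb E_jRR^T$ has variance $O(1/|D_j|)$. After enlarging $C'\ge1$ if necessary, (15) gives
$$y_j\le C'(x_{j-1}+\theta y_{j-1}+t_j). \tag{20}$$

Let $z_j=x_j+y_j/(16C')$. For small $\theta$, (19) and (20) imply $z_j\le z_{j-1}/4+2C't_j$. Since $z_0\lesssim1$, $|D_j|=2^{j-1}$ and $2^J\asymp n$,
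$$x_J+y_J\lesssim4^{-J}+\sum_{j=1}^J4^{j-J}t_j\lesssim\sqrt{p/n}+r. \tag{21}$$

**Step 3: the projections.** The matrices $B$ and $\Lambda$ have the same column space. Hence
$$\|\hat P_B-P_B\|_F=\sqrt2\,\|(I-\hat P_B)P_B\|_F\lesssim M^{-1/2}\,\mathrm{dist}(\hat\Lambda^{(J)},\Lambda).$$
Together with (21), this proves the bound for $\hat P_B$.

The column space of $A$ is the top $K$-dimensional eigenspace of $\Sigma$, with eigengap of order $p$. Since $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\lesssim p^2/n$, (F5) gives $\mathbb E\|\hat P_A-P_A\|_F\lesssim n^{-1/2}$. Moreover, $\|F\Sigma^{1/2}\|_F\le C_1\sqrt M$, so $\|F\|\lesssim\sqrt M$ and $\|FP_A\|\lesssim\sqrt{M/p}$.

The final projection of the rows does not increase the error, because $\|\Theta_m\|\le\|\Theta_m\|_\Sigma\le C_0$. By (4),
$$\|\hat\Theta-\Theta\|_F\le2\|\hat F^{(J)}-F\|_F+\|F\|\,\|\hat P_A-P_A\|_F+\|FP_A\|\,\|\hat P_B-P_B\|_F.$$
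On $\mathcal E$ we have $\hat\Sigma\succeq I/2$. Dividing by $\sqrt M$ and using (21) completes the proof. ∎

### B.3 Proof of Theorem 3

The upper bounds follow from Theorem 2. Any estimator has the same distribution under the two models of Theorem 1. The triangle inequality therefore gives the lower bounds $cr$ for $\Theta$ and $c\sqrt p\,r$ for $P_B$.

It remains to prove the lower bound $c\sqrt{p/n}$ over $\mathcal P_{\rm ind}$. By the block construction in Section B.1, we may take $K=1$. Let $A=\mathbf 1_p$, let $Z,W_1,\dots,W_p$ be independent uniform signs, and let the responses be mutually conditionally independent. For $m\le M/2$, set $B_m=1$ and $\Theta_m=0$. For $m>M/2$, set $B_m=0$ and
$$\Theta_m=\frac1{2\sqrt n}\sum_{j\le p/2}\omega_{mj}(e_{2j-1}-e_{2j})^T,\qquad \omega_{mj}\in\{-1,1\}.$$
As $|\Theta_mX|\le p/\sqrt n\le1$, these models belong to $\mathcal P_{\rm ind}$.

Changing one sign changes one linear predictor by at most $2/\sqrt n$. Since $b''\le1/4$, the Kullback–Leibler divergence between the two laws of the sample is at most $1/2$. By (F6), the worst-case expected entrywise $\ell_1$ error is at least $cMp/\sqrt n$. The Frobenius error is at least the $\ell_1$ error divided by $\sqrt{Mp}$, which gives the claim. ∎

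### B.4 Proof of Proposition 1

For logistic responses, the left side of (5) is the gradient of
$$f\mapsto\mathbb E\{(2Y_m-1)fX-Y_me^{-fX}-(1-Y_m)e^{fX}\}.$$
With $\pi=\sigma(\eta_m)$, we have $\pi e^{-t}+(1-\pi)e^t\ge2\sqrt{\pi(1-\pi)}\ge c$ for all $t$. The Hessian is thus at most $-c\Sigma$ everywhere. So $F_m^*$ exists and is unique. For any $f$, the distance $\|F_m^*-f\|_\Sigma$ is at most a constant times the $\Sigma^{-1}$-norm of the gradient at $f$.

Take $A=(0,1,\dots,1)^T$, $B=\mathbf 1_M$, and independent uniform signs $Z,W_1,\dots,W_p$. Then $V=1/p$, and $U=Z-\Gamma X$ is symmetric. The sign $X_1$ is independent of $(U,X_2,\dots,X_p)$. Divide the responses into three equal groups, with $F_m=e_1^T$, $-e_1^T$ and $3\Gamma$, respectively. Then $\Theta=F-B\Gamma$ satisfies $B^T\Theta=0$, and the model belongs to $\mathcal P_{\rm ind}$.

Define $\vartheta$ by $\sigma(\vartheta)=\mathbb E\sigma(1+U)$. Taylor's theorem and Lemma 3 give
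$$\vartheta=1-\frac{\tanh(1/2)}{2p}+O(p^{-3/2}).$$
For $m$ in the first group, the gradient at $\vartheta e_1^T$ is
$$\mathbb E[\{\sigma(X_1+U)-\sigma(\vartheta X_1)\}X^T]/\sigma'(\vartheta).$$
Its first coordinate vanishes. In the other coordinates, averaging over $X_1$ replaces the expression in braces by $\sigma'(1)U+O(|U|^3)$. Since $\mathbb E(UX^T)=0$, the gradient has $\Sigma^{-1}$-norm $O(p^{-3/2})$. Hence $F^*_{m1}=\vartheta+O(p^{-3/2})$ in the first group. By symmetry, $F^*_{m1}=-\vartheta+O(p^{-3/2})$ in the second.

The projection $P_B^\perp$ subtracts a constant from each column. In the first column of $P_B^\perp F^*-\Theta$, the entries of the first two groups therefore differ by $2(\vartheta-1)+O(p^{-3/2})$. At least $M/3$ entries have absolute value at least $c/p$. ∎

## C Other Useful Results and Inequalities

**(F1) Poincaré–Miranda theorem.** Let $f$ be a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$. If each $f_i$ is nonpositive on the lower $i$th face and nonnegative on the upper $i$th face, then $f$ has a zero.

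**(F2) Covariance estimation** (Vershynin, 2018, Theorem 4.6.1). Fix $\delta\in(0,1)$. Consider $N\ge C_\delta p$ i.i.d. centered isotropic vectors in $\mathbb R^p$ with bounded sub-Gaussian norm. Their sample second moment matrix is within $\delta$ of $I$ in operator norm, with probability at least $1-2e^{-c_\delta N}$.

**(F3) Bernstein's inequality.** Suppose $\mathbb E|\xi|^k\le k!\,va^{k-2}/2$ for all integers $k\ge2$. The average of $N$ independent copies of $\xi$ deviates from its mean by more than $t$ with probability at most $2\exp\{-Nt^2/(2v+2at)\}$.

**(F4) Procrustes bound** (Tu et al., 2016, Lemma 5.4). For $H,\Lambda\in\mathbb R^{M\times K}$,
$$\|HH^T-\Lambda\Lambda^T\|_F^2\ge2(\sqrt2-1)\,\lambda_{\min}(\Lambda^T\Lambda)\,\mathrm{dist}^2(H,\Lambda).$$

**(F5) Davis–Kahan theorem** (Yu, Wang and Samworth, 2015). Let $P$ and $\hat P$ project onto the top $K$ eigenvectors of symmetric matrices $\Sigma$ and $\hat\Sigma$. Then
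$$\|\hat P-P\|_F\le\frac{2^{3/2}\,\|\hat\Sigma-\Sigma\|_F}{\lambda_K(\Sigma)-\lambda_{K+1}(\Sigma)}.$$

**(F6) Assouad's lemma.** Consider distributions indexed by $\omega\in\{-1,1\}^d$. Suppose that any two whose indices differ in one coordinate have Kullback–Leibler divergence at most $1/2$. Then every estimator of $\omega$ has worst-case expected Hamming error at least $d/4$.
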